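# Convergence Time of Complex-Laplacian Localization in Slowly Sheared Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex-Laplacian protocol of Fang, Xie and Li localizes a planar network while its agents move. This paper asks whether the motion makes the protocol slower or faster. We consider $n$ evenly deployed agents with noise-free short-range sensing and a fixed number of separated interior leaders. The formation undergoes a smooth periodic deformation of frequency $\gamma\le1$. Firstly, the convergence time is at least of order $n^2$ if the network rests, translates, rotates or scales. Secondly, if every follower uses all pairs of nearby agents and the motion shears the whole boundary, the time is $O(n\log n+\gamma^{-4/3})$. The optimal order $n\log n$ is therefore reached with agent speeds that tend to zero. Thirdly, this bound is sharp for affine shear of a square grid when $\gamma=n^{-a}$, $0\le a<3/2$. Fourthly, we treat a triangular $\kappa$-layer formation with one layer of leaders and two neighbors per follower. There, shear at bounded speed reduces the time from exponential in $\kappa$ to order $\kappa^2$.

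## 1 Introduction

A large team of vehicles can use a localization protocol only if the estimates settle within the duration of its mission. It is thus important to know how the settling time grows with the size of the team, and how it depends on the way the team moves.

Fang, Xie and Li [1] give a distributed protocol for dynamic networks. It is built from complex constraints, which each agent can form in a local frame of unknown orientation. Their analysis treats motion as a threat to localizability and gives no convergence rate. Other related work falls into three groups.

1. Linear protocols for static networks use relative positions [2, 3], distances [4] or bearings [5].
2. Motion can compensate for missing measurements [6, 7, 8], usually under a persistent excitation condition.
3. For a flow $\dot e=-L(t)e$ with $a_1I\le\int_t^{t+P}L\le a_2I$, the decay rate guaranteed by these constants is at most of order $a_1/((1+a_2^2)P)$ [9].

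Applied over one period to the networks below, the third approach cannot certify a time smaller than order $n\gamma^{-2}$. In our bounds, network size and slowness of motion enter as a sum instead of a product. To our knowledge, neither these bounds nor the role of the boundary has been identified before. The contributions are as follows.

1. For evenly deployed networks with short-range sensing and a fixed number of separated interior leaders, the time is at least of order $n^2$ without shear. It stays at least of order $n^2/\log^4n$ if a neighborhood of one boundary point is not sheared.
2. If these networks use all pairs of nearby agents and a smooth periodic motion shears the whole boundary, the time is $O(n\log n+\gamma^{-4/3})$.
3. On a square grid, the resulting threshold $\gamma=n^{-3/4}$ has the optimal exponent for every such motion. The exponent $4/3$ is optimal for affine motions.
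4. A triangular $\kappa$-layer formation with two neighbors per follower needs exponential time at rest, and time $O(\kappa^2+\gamma^{-2})$ under periodic affine shear.

Several ideas come from other fields. Three-point equations are known as discrete Cauchy–Riemann operators [10], and conformal maps are known as soft modes of certain mechanical lattices [11, 12]. Acceleration of decay by motion is called enhanced dissipation in fluid mechanics [13]. Our use of a negative-norm inequality over a time window follows the variational approach to hypocoercivity [14].

Section 2 states the problem, and Section 3 relates complex constraints to the Cauchy–Riemann operator. Sections 4 and 5 treat motions without and with shear. Section 6 studies the $\kappa$-layer formation. An example and the conclusion follow in Sections 7 and 8.

## 2 Notations and Problem Statement

### 2.1 Notations

Points of the plane are written $\zeta=x+y\iota$, where $\iota^2=-1$. For vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and Hermitian product. For functions, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\omega$ is the $L^2$ norm on a subset $\omega$. The space $H^{-1}(\omega)$ is the dual of $H_0^1(\omega)$, normed by $\|\nabla\psi\|_\omega$.

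The positive constants $c,C$ may depend on the fixed data in the assumptions and statements, but never on $n$ or $\gamma$. We write $A\asymp B$ if $cB\le A\le CB$. All results are for sufficiently large $n$.

Three standard facts are used.

**(F1)** On a bounded planar Lipschitz domain, $\|F\|_{H^1}^2\le C\|F\|\|F\|_{H^2}$ and $\|F\|_{L^4}^2\le C\|F\|\|F\|_{H^1}$.

**(F2)** (Bramble–Hilbert [15, Ch. 4]) Let $\omega$ be convex, of diameter at most $Ch$, and contain a disc of radius $ch$. For $F\in H^2(\omega)$ there is a function $A$, affine in $x,y$, with
$$\sup_\omega|F-A|+\|\nabla(F-A)\|_\omega\le Ch\|\nabla^2F\|_\omega .$$
Also, the midpoint rule on a square $Q$ of side $h$ has error at most $Ch^2\int_Q|\nabla^2F|$.

**(F3)** (Nečas inequality [16, Ch. I]) On a bounded connected Lipschitz domain $\omega$, the mean $b$ of $F$ satisfies $\|F-b\|_\omega\le C\|\nabla F\|_{H^{-1}(\omega)}$. The constant is invariant under dilation of $\omega$.

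### 2.2 Problem Statement

The agents have positions $p_i(t)\in\mathbb C$. A follower $i$ and two of its neighbors $j,k$ give the complex constraint of [1], which is the row
$$(Wf)_{ijk}=\frac{f_j-f_i}{p_j-p_i}-\frac{f_k-f_i}{p_k-p_i},\qquad f\in\mathbb C^n. \tag{1}$$
Thus $Wp=0$. Each follower uses a fixed set of pairs $\{j,k\}$. In [1] this set has one element, and here it may have several.

The leaders know their positions $p_l$ and the followers know their velocities $v_f$. With $W=[W_{fl}\ W_{ff}]$, the protocol of [1] is
$$\dot{\hat p}_f=-W_{ff}^H(W_{ff}\hat p_f+W_{fl}p_l)+v_f .$$
Forming a row in a local frame multiplies it by a number of modulus one, which leaves the protocol unchanged.

Let $X\subset\mathbb C^n$ consist of the vectors that vanish at the leaders. The error $e=\hat p-p\in X$ satisfies
$$\langle\dot e,g\rangle=-\langle We,Wg\rangle\quad(g\in X),\qquad \frac{d}{dt}|e|^2=-2|We|^2. \tag{2}$$

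**Definition 1.** The *convergence time* $T$ is the infimum of all $t>0$ such that $|e(t_0+t)|\le\frac12|e(t_0)|$ for every solution and every $t_0$.

We aim to determine the order of $T$. The next two assumptions hold throughout Sections 3–5.

**Assumption 1.** The agents have reference points $\zeta_i$ in a fixed bounded open convex set $\Omega$, at mutual distances at least $h$. Every point of $\bar\Omega$ is within $\rho h$ of a follower. Neighbors satisfy $|\zeta_i-\zeta_j|\le Kh$, where $K\ge4\rho$. There are $m\ge2$ leaders, at distance at least $c_0$ from each other and from $\partial\Omega$. The numbers $\rho,K,m,c_0$ are fixed.

**Assumption 2.** The positions are $p_i(t)=h^{-1}\Phi_{\gamma t}(\zeta_i)$ with $0<\gamma\le1$. The fixed map $\Phi_s(\zeta)$ is smooth on $\mathbb R\times\bar\Omega$ and 1-periodic in the phase $s$. Each $\Phi_s$ is injective with positive Jacobian.

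Hence $n\asymp h^{-2}$, neighbors are at distance $\asymp1$, and $W$ has bounded entries and bounded norm. The agent speeds are $O(\gamma\sqrt n)$. Any time-varying translation and rotation may be superimposed, since they do not change (2).

Write $W_s$ for the matrix at phase $s$, and put
$$\tau_s=\partial_y\Phi_s/\partial_x\Phi_s,\qquad D_s=\partial_y-\tau_s\partial_x .$$
Then $\operatorname{Im}\tau_s>0$. In the coordinate $z=\Phi_s(\zeta)$, the operator $D_s$ is $\bar\partial=\partial/\partial\bar z$ times a smooth nonvanishing factor.

**Definition 2.** The motion *shears* at $\zeta\in\bar\Omega$ if $s\mapsto\tau_s(\zeta)$ is not constant. The network has *full sensing* if each follower uses all pairs of other agents within reference distance $Kh$.

Translation, rotation and scaling shear nowhere. The following lemma holds for any bounded continuous $W(t)$.

**Lemma 2.1 (Two Criteria).**

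1. If $\gamma\int_{t_0}^{t_0+1/\gamma}|We|^2dt\ge\lambda|e(t_0)|^2$ for all solutions and all $t_0$, then $T\le2/\lambda$.
2. Let $g(t)\in X$ be a $C^1$ curve with $|g(t)|\asymp1$. Suppose that for all $t\ge0$ and $f\in X$,
$$|Wg|\le\sigma,\qquad|\langle f,\dot g\rangle|\le\sigma|Wf|+\sigma^2|f|. \tag{3}$$
Then $T\ge c\sigma^{-2}$.

**Proof.** (1) By (2), each period multiplies $|e|^2$ by at most $1-2\lambda/\gamma$. In particular $2\lambda\le\gamma$, and $T\le\lambda^{-1}\ln2+\gamma^{-1}\le2/\lambda$.

(2) Take $e(0)=g(0)/|g(0)|$. Then $|\frac d{dt}\langle e,g\rangle|\le2\sigma|We|+\sigma^2$ and $\int_0^\infty|We|^2\le\frac12$. So $\langle e,g\rangle$ changes by at most $\sigma\sqrt{2t}+\sigma^2t$ on $[0,t]$. Thus $|e(t)|\ge c$ for $t\le c\sigma^{-2}$. Compare this with $|e(kT)|\le2^{-k}$ for a large fixed $k$. ∎

## 3 Complex Constraint and Cauchy–Riemann Operator

This section shows that $|W_sf|$ behaves like $\|\bar\partial F\|+h\|\nabla^2F\|$, where $F$ interpolates $f$.

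**Lemma 3.1 (Sampling).** Let $F\in H^2(\Omega)$ and $f_i=F(\zeta_i)$. For every $s$,
$$h|f|\le C(\|F\|+h^2\|F\|_{H^2}),\qquad\|F\|\le C(h|f|+h^2\|F\|_{H^2}), \tag{4}$$
$$|W_sf|\le C(\|D_sF\|+h\|F\|_{H^2}). \tag{5}$$

**Proof.** The sets $\omega_i=\Omega\cap\{|\zeta-\zeta_i|<Kh\}$ cover $\Omega$ with bounded overlap, and (F2) applies to them. It gives
$$\|F-f_i\|_{\omega_i}\le C(h\|\nabla F\|_{\omega_i}+h^2\|\nabla^2F\|_{\omega_i}).$$
Summing the squares and removing the gradient term by (F1) and Young's inequality yields (4).

Let $A=b_0+b_1x+b_2y$ be the approximation on $\omega_i$, and let $\beta=b_2-\tau_s(\zeta_i)b_1$. Taylor expansion of $\Phi_s$ shows that on $\omega_i$
$$A=\text{const}+\text{const}\cdot\Phi_s+\beta(y-y_i)+O(h^2|b_1|).$$
The rows (1) have bounded coefficients and annihilate the first two terms. Hence each entry of $W_sf$ belonging to follower $i$ is at most
$$C(h|\beta|+h^2|b_1|+h\|\nabla^2F\|_{\omega_i})\le C(\|D_sF\|_{\omega_i}+h\|F\|_{H^2(\omega_i)}).$$
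The inequality uses (F2) and $\tau_s-\tau_s(\zeta_i)=O(h)$ on $\omega_i$. Summing the squares gives (5). ∎

**Lemma 3.2 (Interpolation).** Assume full sensing. For every $f\in\mathbb C^n$ and every $s$ there is a smooth $F$ with $F(\zeta_i)=f_i$ such that, in the coordinate $z=\Phi_s(\zeta)$,
$$\|\bar\partial F\|+h\|\nabla_z^2F\|\le C|W_sf|. \tag{6}$$
Moreover,
$$\|D_sF\|\le C|W_sf|,\qquad\|F\|\le Ch|f|,\qquad\|F\|_{H^2}\le C(h|f|+h^{-1}|W_sf|). \tag{7}$$

**Proof.** Let $z_i=\Phi_s(\zeta_i)$, and let $r_i$ be the norm of the entries of $W_sf$ belonging to follower $i$. Let $A_i$ be the polynomial in $z$ of degree at most one that matches $f$ at $i$ and at one chosen neighbor. By (1), $|f_k-A_i(z_k)|\le Cr_i$ for every neighbor $k$ of $i$.

Take a partition of unity $\chi_i$, indexed by the followers, with $\chi_i$ supported within $2\rho h$ of $\zeta_i$ and $|\nabla^k\chi_i|\le Ch^{-k}$ for $k\le2$. If the supports of $\chi_i$ and $\chi_j$ meet, then $i$ and $j$ are neighbors of each other. So $A_i-A_j$ is $O(r_i+r_j)$ at both $z_i$ and $z_j$, and its slope is $O((r_i+r_j)/h)$.

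Put $F_0=\sum_j\chi_jA_j$. On the support of $\chi_i$ we have $F_0=A_i+\sum_j\chi_j(A_j-A_i)$. Since $\bar\partial A_i=0$ and $\nabla_z^2A_i=0$, the function $F_0$ satisfies (6).

The defects $f_k-F_0(\zeta_k)=\sum_i\chi_i(\zeta_k)(f_k-A_i(z_k))$ have Euclidean norm at most $C|W_sf|$. Correcting them by bump functions of radius $h/2$ gives $F$ and preserves (6).

The chain rule and (F1) give $\|F\|_{H^2}\le C(\|F\|+h^{-1}|W_sf|)$. Combining this with (4) and $|W_sf|\le C|f|$ proves (7). ∎

## 4 Convergence Time without Shear

By (5), an error that is a holomorphic function of the positions is almost invisible to the constraints.

**Theorem 4.1 (Lower Bounds).** Under Assumptions 1–2, the following hold for every choice of constraints.

1. For every motion, $T\ge cn\log n$.
2. If the motion shears nowhere, then $T\ge cn^2$.
3. If it shears nowhere in some neighborhood of a point of $\partial\Omega$, then $T\ge cn^2/\log^4n$.

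**Proof.** We apply Lemma 2.1(2) to the normalization of a time-independent vector $g_i=G(\zeta_i)$.

(1) Let $d$ be the distance to the nearest leader and $G=\log(1+d/h)$. The entries of $Wg$ at follower $i$ are $O(1/(1+d(\zeta_i)/h))$. Hence $|Wg|^2\le C\log n$, while $|g|^2\ge cn\log^2n$.

(2) Let $G=\prod_l(\Phi_0-\Phi_0(\zeta_l))$, where $l$ runs over the leaders. Since $D_s=D_0$, we have $D_sG=0$. Lemma 3.1 gives $|Wg|\le Ch$ and $|g|\ge c/h$.

(3) Choose $z_*\notin\Phi_0(\bar\Omega)$ close to the image of the boundary point, and let $d_*$ be its distance from $\Phi_0(\bar\Omega)$. If $z_*$ is close enough, the set $\{|\Phi_0-z_*|\le3d_*\}$ is unsheared and contains no leader. Let $\chi$ be a smooth cutoff supported in this set and equal to 1 where $|\Phi_0-z_*|\le2d_*$. Put
$$G=\chi\cdot\Big(\frac{d_*}{\Phi_0-z_*}\Big)^N,\qquad N=\lceil3\ln(1/h)\rceil .$$
Then
$$\|G\|\ge c(3/4)^N,\qquad\|D_sG\|\le C2^{-N},\qquad\|G\|_{H^2}\le CN^2(\|G\|+2^{-N}).$$
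Since $(2/3)^N\le h$, Lemma 3.1 gives $|Wg|\le Ch^2N^2|g|$. ∎

**Theorem 4.2 (Upper Bound for Every Motion).** Under Assumptions 1–2 and full sensing, $T\le Cn^2$. Hence $T\asymp n^2$ if the motion shears nowhere.

**Proof.** Let $f\in X$ and take $F$ from Lemma 3.2. Apply the Poincaré inequality twice, and then the Sobolev inequality, on $\Phi_s(\Omega)$. With (6), this gives
$$\sup|F-b_0-b_1z-b_2\bar z|\le Ch^{-1}|W_sf|,$$
where $b_2$ is the mean of $\bar\partial F$. By (6), $|b_2|\le C|W_sf|$.

The function $F$ vanishes at two points at distance at least $c$, so $\sup|F|\le Ch^{-1}|W_sf|$. Thus $|f|\le Ch^{-2}|W_sf|$ for all $s$, and (2) gives the claim. ∎

## 5 Convergence Time with Shear

### 5.1 Upper Bound

**Theorem 5.1 (Acceleration by Shear).** Under Assumptions 1–2 and full sensing, suppose that the motion shears at every point of $\partial\Omega$. Then
$$T\le C\,(n\log n+\gamma^{-4/3}).$$

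**Proof.** For $\gamma<h^3$ this follows from Theorem 4.2, so let $h\le\gamma^{1/3}$. Consider one period $[t_0,t_0+1/\gamma]$, normalize $h|e(t_0)|=1$, and put $\varepsilon^2=\gamma\int|We|^2dt$ over this period. By Lemma 2.1(1), it suffices to exclude
$$\varepsilon^2\ln(1/h)\le\delta\quad\text{and}\quad h^2\varepsilon^2\le\delta\gamma^{4/3} \tag{8}$$
for a small fixed $\delta\in(0,1)$. Assume (8).

*Step 1: choice of times.* By compactness, $\partial\Omega$ is covered by finitely many open discs $B_l$, centered on $\partial\Omega$, with the following property. There are phase intervals $I_l,I_l'$ such that $|\tau_s-\tau_{s'}|\ge c$ on $\omega_l=B_l\cap\Omega$ whenever $s\in I_l$ and $s'\in I_l'$.

Each interval occupies a fixed fraction of the period. We can therefore select in each of them a time at which $|We|\le C\varepsilon$. At a selected time $t$, let $F_t$ be the interpolant of $e(t)$ from Lemma 3.2. By (7) and (8),
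$$\|F_t\|\le C,\qquad\|D_{\gamma t}F_t\|\le C\varepsilon,\qquad h^2\|F_t\|_{H^2}\le C(h^2+\sqrt\delta\,\gamma^{2/3})\le C\gamma^{2/3}. \tag{9}$$
Fix one selected time $t_*$ and write $F=F_{t_*}$.

*Step 2: the error hardly changes.* For a selected time $t$, put $u=e(t)-e(t_*)$ and $U=F_t-F$. By (5), (F1) and (9), for every phase $s$,
$$h|W_su|\le C(h\|U\|_{H^1}+h^2\|U\|_{H^2})\le C\gamma^{1/3}.$$
Testing (2) with $u$ and integrating gives
$$h^2|u|^2\le\int h|Wu|\cdot h|We|\,dt\le C\gamma^{1/3}\,\frac{h\varepsilon}{\gamma}\le C\sqrt\delta .$$
Put $\eta=\delta^{1/4}+h^2$. Then $\varepsilon\le\eta$, and (4) and (9) give $\|U\|\le C\eta$.

*Step 3: the error is almost constant near the boundary.* For a selected time $t$ with phase $s$, we have $D_sF=D_sF_t-D_sU$. Hence $\|D_sF\|_{H^{-1}(\omega_l)}\le C\eta$. For the two phases selected for $\omega_l$,
$$\partial_xF=\frac{D_sF-D_{s'}F}{\tau_{s'}-\tau_s},\qquad\partial_yF=D_sF+\tau_s\partial_xF .$$
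Multiplication by a $C^1$ function is bounded on $H^{-1}$. So (F3) gives constants $b_l$ with $\|F-b_l\|_{\omega_l}\le C\eta$.

The constants of overlapping sets differ by $O(\eta)$, and $\partial\Omega$ is connected. Thus $\|F-b\|_\omega\le C\eta$ on $\omega=\bigcup_l\omega_l$ for a single constant $b$.

*Step 4: the interior and the leader.* Fix $\chi\in C_c^\infty(\Omega)$ equal to 1 near $\Omega\setminus\omega$ and at all points at distance at least $c_0/2$ from $\partial\Omega$. Work in the coordinate $z=\Phi_{\gamma t_*}(\zeta)$, and let $G=\chi(F-b)$. Then
$$\bar\partial G=\chi\,\bar\partial F+(F-b)\,\bar\partial\chi \tag{10}$$
has norm at most $C\eta$. Since $G$ has compact support, $\|G\|\le C\|\nabla G\|=2C\|\bar\partial G\|$. Therefore $\|F-b\|\le C\eta$ on all of $\Omega$.

At a leader $z_1$ we have $F=0$, so the Cauchy–Pompeiu formula gives
$$|b|=|G(z_1)|\le\frac1\pi\int\frac{|\bar\partial G|}{|z-z_1|}.$$
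The integral has three parts.

- The second term of (10) is supported away from $z_1$ and contributes at most $C\eta$.
- On $|z-z_1|>h$, the first term contributes at most $C\varepsilon\sqrt{\ln(1/h)}$, by Cauchy–Schwarz.
- On $|z-z_1|\le h$, it contributes at most $Ch^{1/2}\|\bar\partial F\|_{L^4}\le C\varepsilon$, by Hölder's inequality, (F1) and (6).

By (8), $|b|\le C\eta$, and so $\|F\|\le C\eta$. Now (4) and (9) give $h|e(t_*)|\le C\eta$. On the other hand, (2) gives
$$h^2|e(t_*)|^2\ge1-2h^2\varepsilon^2/\gamma\ge1-2\delta .$$
These bounds contradict each other when $\delta$ and $h$ are small. ∎

**Remark 1.** Theorem 5.1 makes no assumption of shear away from the boundary. By Theorem 4.1(3), shear elsewhere cannot make up for an unsheared boundary patch.

### 5.2 Matching Lower Bound

The *square grid* is the network with $\Omega=(-\frac12,\frac12)\times(0,1)$, one agent at the center of each of the $n=h^{-2}$ cells of side $h$, and full sensing.

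**Theorem 5.2 (Slow Boundary Errors).** Consider the square grid under Assumptions 1–2, and fix $\nu\in(0,1)$. Every motion satisfies
$$T\ge c\min\{\gamma^{-4/3},\ n^{2/5}\gamma^{-4/5},\ n^{2-\nu}\}.$$
If every $\Phi_s$ is affine in $x,y$, then $T\ge c\min\{\gamma^{-4/3},n^{2-\nu}\}$.

**Proof.** Define a length $\ell$ by
$$\ell/h=\min\{\gamma^{-1/3},\ (\gamma h)^{-1/5},\ h^{\nu/2-1}\},$$
omitting the middle entry in the affine case. We must show $T\ge c(\ell/h)^4$. By Theorem 4.1(1), we may assume that $\ell/h$ exceeds a large constant. Since $\ell\le h^{\nu/2}$, we can fix an integer $M\ge3$ with $\ell^{M-1}\le h^4$.

*Step 1: a moving holomorphic error.* With $s=\gamma t$, let $\mu(t)=\tau_s(0)$ and
$$Z=\frac{\Phi_s-\Phi_s(0)}{\partial_x\Phi_s(0)}=x+\mu y+O(|\zeta|^2).$$
In a small fixed neighborhood of $0$ in $\bar\Omega$, we have $|Z+\ell\iota|\asymp\ell+|\zeta|$. Take a cutoff $\chi$ supported there, equal to 1 near $0$, and vanishing at the leaders and on the other three sides of the square. Put
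$$\psi=\ell^{M-1}(Z+\ell\iota)^{-M},\qquad G=\alpha\chi\psi,\qquad\dot\alpha=\frac{\alpha\dot\mu}{\mu-\bar\mu},\quad\alpha(0)=1 .$$
Then $|\alpha|^2=\operatorname{Im}\mu(t)/\operatorname{Im}\mu(0)\asymp1$. Using $D_s\psi=0$ and $\dot Z=O(\gamma|\zeta|)$, we obtain
$$\|G\|\asymp1,\quad\|G\|_{H^2}\le C\ell^{-2},\quad\|D_sG\|\le C\ell^{M-1},\quad\|\dot G\|_{H^k}\le C\gamma\ell^{-k}\ \ (k\le2).$$
By Lemma 3.1, the vector $g_i=hG(\zeta_i)$ satisfies $|g|\asymp1$ and $|Wg|\le Ch^2\ell^{-2}$.

*Step 2: its time derivative.* The function $H=\dot\alpha\chi y\psi$ vanishes on $\partial\Omega$, and $\|H\|\le C\gamma\ell$. With $\psi'=d\psi/dZ$, differentiation gives
$$\dot G=\partial_yH-\partial_x(\bar\tau_sH)+E,$$
$$E=\chi\psi'\big[\alpha\dot Z-\dot\alpha y(Z_y-\bar\tau_sZ_x)\big]-\dot\alpha y\psi\big[\chi_y-\partial_x(\bar\tau_s\chi)\big].$$
By the choice of $\alpha$, the first bracket is $O(\gamma|\zeta|^2)$. Hence $\|E\|\le C\gamma\ell$.

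In the affine case the first bracket is zero and the second vanishes near $0$, so $\|E\|\le C\ell^{M-1}$. In both cases, the choice of $\ell$ gives $\|E\|\le Ch^4\ell^{-4}$.

*Step 3: verification of (3).* Let $f\in X$ and take $F$ from Lemma 3.2. Integration by parts and (7) give
$$\Big|\int F\,\overline{\dot G}\Big|\le\|D_sF\|\|H\|+\|F\|\|E\|\le C(\gamma\ell|Wf|+h^5\ell^{-4}|f|).$$
The number $h\langle f,\dot g\rangle$ is the midpoint sum for this integral. By (F2), (F1) and (7), it differs from the integral by at most
$$Ch^2\gamma(\|F\|_{H^2}+\ell^{-2}\|F\|)\le C(\gamma h|Wf|+\gamma h^3\ell^{-2}|f|).$$
Since $\gamma\le(h/\ell)^3$ and $h\le\ell$, we conclude that
$$|\langle f,\dot g\rangle|\le C(h^2\ell^{-2}|Wf|+h^4\ell^{-4}|f|).$$
Lemma 2.1(2) applies with $\sigma=Ch^2\ell^{-2}$. ∎

Theorems 4.1, 4.2, 5.1 and 5.2 together give the following.

**Corollary 5.3 (The 4/3 Law).** Consider the square grid under Assumptions 1–2. Let the motion shear at every boundary point, and let $\gamma=n^{-a}$ with $a\ge0$ fixed.

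1. $T=n^{1+o(1)}$ if and only if $a\le3/4$. In that case $T\asymp n\log n$.
2. For an affine motion, $T\asymp\gamma^{-4/3}$ if $3/4<a<3/2$, and $T=n^{2-o(1)}$ if $a\ge3/2$.

**Remark 2.** The exponent has a simple interpretation. A holomorphic error confined to $w$ rows of agents near the boundary is damped at a rate of about $w^{-4}+\gamma^2w^2$. The first term comes from its curvature and the second from the shear. The sum is smallest at $w\asymp\gamma^{-1/3}$.

## 6 Convergence Time with Two Neighbors

We now return to the sensing pattern of [1], with one constraint per follower. The following model replaces Assumptions 1–2.

**Definition 3.** Let $N=\kappa-1$. The *triangular $\kappa$-layer formation* has agents $(j,k)$ with $j,k\ge0$ and $j+k\le N$. The agents $(j,0)$ are the leaders. Follower $(j,k+1)$ has the two neighbors $(j,k)$ and $(j+1,k)$. The positions are
$$p_{jk}(t)=j+\tau(\gamma t)k,\qquad0<\gamma\le1,$$
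where $\tau$ is a fixed smooth 1-periodic function with $\operatorname{Im}\tau>0$.

This is an acyclic $\kappa$-layer graph in the sense of [1], and $n\asymp\kappa^2$. From (1), $W=B_\tau/(\tau(1-\tau))$, where
$$(B_\tau f)_{jk}=(f_{j,k+1}-f_{jk})-\tau(f_{j+1,k}-f_{jk}).$$

**Theorem 6.1 (From Exponential to Quadratic Time).** The triangular $\kappa$-layer formation has the following properties.

1. If $\tau$ is constant and $q=|\tau|+|1-\tau|>1$, then $cq^{2\kappa}/\kappa\le T\le Cq^{2\kappa}$.
2. If $\tau$ is not constant, then $c\kappa^2\le T\le C(\kappa^2+\gamma^{-2})$.
3. If $\tau$ is not constant, $\tau(-s)=\tau(s)$, and $\gamma\ge\kappa^{-M}$ for a fixed $M$, then $T\asymp\kappa^2+\gamma^{-2}$.

**Proof.** (1) Choose $\xi$ with $|\xi|=1$ and $|1-\tau+\tau\xi|=q$. Put $g_{jk}=\xi^j(1-\tau+\tau\xi)^k$ for $k\ge1$, and $g_{j0}=0$. Then $|B_\tau g|^2=Nq^2$ and $|g|\ge q^N$, which gives the lower bound.

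For $f\in X$, the norms $a_k$ of its layers satisfy $a_0=0$ and $a_{k+1}\le qa_k+|B_\tau f|$. Hence $|f|\le Cq^\kappa|B_\tau f|$, which gives the upper bound.

(2) The lower bound follows from Lemma 2.1(2) by normalizing $g_{jk}=k$.

For the upper bound, let $\Delta=\{x,y>0,\ x+y<N\}$. Triangulate it by the triangles $S_{jk}$ with vertices $(j,k),(j+1,k),(j,k+1)$ and the triangles between them. Let $F$ be the piecewise linear interpolant of $f\in X$, so that $\|F\|\asymp|f|$. With $D_\tau=\partial_y-\tau\partial_x$, we have $D_\tau F=(B_\tau f)_{jk}$ on $S_{jk}$. We claim that
$$\Big|\int_\Delta\psi\,D_\tau F\Big|\le C(\kappa|B_\tau f|+\|\nabla F\|)\,\|\nabla\psi\| \tag{11}$$
for every $\psi\in H^1(\Delta)$ that vanishes on the side $x=0$.

Pair the triangles across their horizontal edges. The derivative $F_x$ is constant on each pair. By the Poincaré inequality, the integrals of $\psi$ over the two triangles differ by at most $C\|\nabla\psi\|_{\text{pair}}$. The unpaired triangles are the $S_{j0}$, where $F_x=0$.

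For $F_y$, pair across the vertical edges. The unpaired triangles are the $S_{0k}$, where $|\int\psi|\le C\|\nabla\psi\|_{S_{0k}}$. Therefore
$$\int_\Delta\psi\,D_\tau F=2\sum_{j,k}(B_\tau f)_{jk}\int_{S_{jk}}\psi+O(\|\nabla F\|\|\nabla\psi\|).$$
Since $\|\psi\|\le C\kappa\|\nabla\psi\|$, this proves (11).

Now let $\varepsilon^2=\gamma\int|We|^2dt$ over a period starting at $t_0$. As in Theorem 5.1, select two times in this period at which $|We|\le C\varepsilon$ and whose values $\tau,\tau'$ satisfy $|\tau-\tau'|\ge c$. Let $f,f'$ be the errors at these times and $F,F'$ their interpolants.

Since $W$ is bounded, $|f-f'|\le C\varepsilon/\gamma$. Hence each of $B_\tau,B_{\tau'}$ maps each of $f,f'$ to a vector of norm $O(\varepsilon/\gamma)$. Solving for the horizontal and vertical differences gives $\|\nabla F\|+\|\nabla F'\|\le C\varepsilon/\gamma$.

Put $\eta=(\kappa+\gamma^{-1})\varepsilon$. By (11), both $D_\tau F$ and $D_{\tau'}F'$ have $H^{-1}$ norm at most $C\eta$. So does $D_{\tau'}(F-F')$, because $\|F-F'\|\le C\eta$. Thus $\|\nabla F\|_{H^{-1}}\le C\eta$, and (F3) gives $\|F-b\|\le C\eta$ for a constant $b$.

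Take $\psi=x(N-x-y)/N^2$, for which $\|\nabla\psi\|\le C$. Since $F=0$ on $y=0$, integration by parts gives
$$\int_\Delta\psi\,D_\tau F=\frac{bN}6-\int_\Delta(F-b)D_\tau\psi .$$
By (11), $\kappa|b|\le C\eta$, and so $|f|\le C\eta$. Finally, (2) gives $|e(t_0)|^2\le|f|^2+2\varepsilon^2/\gamma\le C\eta^2$. Lemma 2.1(1) proves the upper bound.

(3) It remains to show $T\ge c\gamma^{-2}$. We build a slow error on the side $j=0$, working first on the half-lattice $j\ge0$, $k\in\mathbb Z$. Let
$$\xi=1+\frac{\exp(\theta\iota)-1}{\tau},\qquad v_{jk}=\xi^j\exp(\theta(k-k_0)\iota),\qquad k_0=\lfloor N/2\rfloor .$$
Then $B_\tau v=0$ and $|\xi|^2=1+2\theta\operatorname{Im}\tau/|\tau|^2+O(\theta^2)$. So $|\xi|\le1-c$ at all times for $\theta$ in a fixed compact interval $J$ of small negative numbers. Define $\alpha(t,\theta)$ and $\beta(t,\theta)$ by
$$\dot\alpha=-\frac{\alpha\dot\xi\bar\xi}{1-|\xi|^2},\quad\alpha(0,\theta)=1,\qquad\beta=-\frac{\alpha\dot\xi}{\bar\tau(1-|\xi|^2)} .$$
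The coefficient $\dot\alpha/\alpha$ is odd and periodic in time. Hence $\alpha$ is a smooth nonvanishing function of $(\gamma t,\theta)$, periodic in its first argument.

Fix a nonzero $\chi\in C_c^\infty(J)$ and put
$$g_{jk}=\int\chi\alpha\,v_{jk}\,d\theta,\qquad u_{jk}=\int\chi\beta\,(j+1)v_{jk}\,d\theta .$$
The adjoint of $B_\tau$ is
$$(B_\tau^Hu)_{jk}=u_{j,k-1}-(1-\bar\tau)u_{jk}-\bar\tau u_{j-1,k},\qquad u_{-1,k}=0 .$$
Substitution gives $B_\tau g=0$ and $\dot g=B_\tau^Hu$.

Parseval's identity gives $|g|\asymp1$. Integration by parts in $\theta$ shows that $g_{jk}$ and $u_{jk}/\gamma$ decay faster than any power of $j+|k-k_0|$, uniformly in time.

Restrict $g$ to the followers, and extend each $f\in X$ by zero. The leaders and the rows of $B_\tau$ outside the formation lie at distance at least $c\kappa$ from $(0,k_0)$. Hence
$$|Wg|\le C\kappa^{-M},\qquad|\langle f,\dot g\rangle|\le C\gamma|Wf|+C\gamma\kappa^{-M}|f| .$$
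Lemma 2.1(2) applies with $\sigma=C\gamma$. ∎

**Remark 3.** By part (1), the protocol is exponentially slow at every configuration that the formation visits. By part (2), it converges in time of order $n$ when the formation passes through these same configurations with $\gamma=1/\kappa$.

## 7 Example

Let the rows of a formation slide back and forth according to $\tau(s)=\tau_*+\frac14\cos2\pi s$. For the square grid, take $\tau_*=\iota$ and $\Phi_s=x+\tau(s)y$. For the triangular formation, take $\tau_*=\exp(\pi\iota/3)$, which is equilateral at rest and has $q=2$. The theorems give the following orders.

| Network | $T$ at rest | Frequency $\gamma$ | Largest speed | $T$ under shear |
|---|---|---|---|---|
| Square grid | $n^2$ | $n^{-3/4}$ | $n^{-1/4}$ | $n\log n$ |
| Triangular formation | between $4^\kappa/\kappa$ and $4^\kappa$ | $1/\kappa$ | $1$ | $\kappa^2\asymp n$ |

At these frequencies, the excitation constants of one period can certify no better than $n^{5/2}$ and $n^2$, respectively.

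## 8 Conclusion

Complex constraints correct holomorphic errors very slowly. Shear removes these errors because it changes which functions are holomorphic. Under Assumptions 1–2 and full sensing, shear of the boundary gives convergence time $O(n\log n+\gamma^{-4/3})$, and the exponent $4/3$ cannot be improved. For the triangular two-neighbor formation, the corresponding bound is $O(n+\gamma^{-2})$.

The lower bounds concern this protocol with its given weights, and not all possible estimators. Measurement noise and the effect of shear on general two-neighbor graphs are not treated here.
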